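# A short proof of an improved Gaussian correlation inequality for MTP₂ distribution functions, with an application to multivariate gamma distributions on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royen improved the Gaussian correlation inequality for symmetrical rectangles under the assumption that the absolute components have an MTP₂ (multivariate totally positive of order 2) distribution function. His theorem covers all smooth MTP₂ distribution functions with a positive density. Here it is obtained by multiplying two instances of the definition of MTP₂, without derivatives or densities. His three families of MTP₂ gamma distribution functions are then treated by a single elementary argument. It works for every positive shape parameter, provided that the associated correlations are products of edge weights from (−1,1) along the paths of a tree, which may have unobserved vertices.

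## 1. Introduction

Let $X=(X_1,\dots,X_n)$ take its values in $D=\mathbb R^n$ or $D=(0,\infty)^n$ and have the cumulative distribution function (cdf) $F$. Split $\{1,\dots,n\}$ into non-empty sets $I$ and $J$, with marginal cdfs $F_I$ and $F_J$. If $X_i=|Z_i|$ for a centered normal vector $Z$, then

$$F(x)\ge F_I(x_I)F_J(x_J). \tag{1.1}$$

This is the Gaussian correlation inequality, proved in [10]. The main theorem of Royen's paper [11], theorem 1 there, gives the stronger inequality

$$\frac{F(x)}{F(b)}\ge\frac{F_I(x_I)}{F_I(b_I)}\,\frac{F_J(x_J)}{F_J(b_J)},\qquad x\le b, \tag{1.2}$$

for each cdf $F\in C^2(D)$ which has a positive density and is MTP₂. The last condition means

$$F(x\wedge y)F(x\vee y)\ge F(x)F(y)\qquad\text{for all }x,y\in D. \tag{1.3}$$

By (1.2), the right side of (1.1) may be multiplied by $F(b)/(F_I(b_I)F_J(b_J))$ as long as $x\le b$. For absolute centered normal vectors, the analogue of (1.2) with $n$ blocks of size one holds even without (1.3), see [1].

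The proof in [11] is already short. It translates (1.3) into a condition on the mixed second derivatives of $\log F$, passes to a limit in the first derivatives, and returns from these to the monotonicity of a quotient. In section 3 the differentiation is removed altogether, and with it the assumptions of smoothness and of a density. That proof can be read independently of everything else.

Much more work is needed in [11] to apply the theorem to the $\Gamma_n(\alpha,R)$-distributions of Krishnamoorthy and Parthasarathy [8]. These have the Laplace transform (Lt)

$$|I_n+RT|^{-\alpha},\qquad T=\operatorname{Diag}(t_1,\dots,t_n),\quad t_i\ge0, \tag{1.4}$$

where $R=(r_{ij})$ is a non-singular correlation matrix. For $\alpha=\frac12$ this is the law of $(\frac12Z_i^2)$ with $Z\sim N_n(0,R)$. The cdf is shown in [11] to be MTP₂ for all $\alpha>0$ in the following cases, where all $a_i\in(-1,1)$:

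- **(a)** $r_{ij}=a_ia_j$ for $i\ne j$ ("one-factorial" matrices).
- **(b)** The non-zero off-diagonal elements of $R^{-1}$ form the edges of a tree on $\{1,\dots,n\}$.
- **(c)** The indices fall into two blocks, with $r_{ij}=a_ia_j$ for $i\ne j$ in the same block and $r_{ij}=\vartheta a_ia_j$ otherwise, where $|\vartheta|\le1$.

Each case has its own proof there. Case (a) uses a theorem on mixtures and the log-concavity of non-central gamma cdfs. Case (b) uses a product formula for Bessel functions. Case (c) requires in addition the inversion of the Lt into a Laguerre series, its summation by the Poisson kernel, and a further theorem on mixtures.

None of these tools is needed for the proof in section 4. All three distributions are marginals of Markov processes on trees. Two vertices of a tree are joined by only one path, and along this path a single identity for $2\times2$ determinants does the work.

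The ingredients are classical. Theorem 1 rests, as does Royen's proof, on the increasing differences of a supermodular function, see [14] and, for bivariate cdfs, [3]. The transition density of section 2 comes from Kibble's bivariate distribution [7], and gamma distributions on trees were studied in [9]. The way in which $\alpha$ enters lemma 1 is familiar from squared Bessel processes [12]. Lemma 2 is the basic composition formula of [4]. The total positivity of Markov chains is treated in [5], and that of Gaussian and binary latent tree models is discussed in [2]. The contribution of this note is the short route to Royen's results which these ideas provide.

The question in [11] whether all infinitely divisible $\Gamma_n(\alpha,R)$-distributions are MTP₂ is not settled here. For $\alpha=\frac12$ see [6], and for $\alpha=1$ see [13]. Case (c) with $|\vartheta|>1$ and the series and bounds of section 5 of [11] are not treated either.

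Inequalities between vectors, the minimum $\wedge$ and the maximum $\vee$ are understood componentwise. The standard gamma density is $g_\alpha(y)=y^{\alpha-1}e^{-y}/\Gamma(\alpha)$, $y>0$.

## 2. Some formulas for gamma distributions on trees

Consider a tree with $N$ vertices and a weight from $(-1,1)$ on each edge. Let $c_{uv}$ be the product of the weights on the path from $u$ to $v$, with $c_{vv}=1$, and put $C=(c_{uv})$. Any principal submatrix of such a matrix $C$ is called a *latent tree matrix*.

Choose any vertex as the root. Number the vertices so that the root is $1$ and each $v>1$ comes after its parent $p(v)$. Let $a_v$ be the weight of the edge between $p(v)$ and $v$. With independent standard normal variables $\varepsilon_v$ put

$$Z_1=\varepsilon_1,\qquad Z_v=a_vZ_{p(v)}+\sqrt{1-a_v^2}\;\varepsilon_v. \tag{2.1}$$

By induction, $Z$ has unit variances and the non-singular correlation matrix $C$.

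For $\alpha>0$, $|a|<1$ and $d=1-a^2$ define a transition density on $(0,\infty)$ by the Poisson mixture

$$k_a(y,z)=\sum_{m=0}^\infty e^{-a^2y/d}\,\frac{(a^2y/d)^m}{m!}\;\frac1d\,g_{\alpha+m}\Big(\frac zd\Big). \tag{2.2}$$

Termwise integration gives

$$\int_0^\infty e^{-tz}k_a(y,z)\,dz=(1+dt)^{-\alpha}\exp\Big(-\frac{a^2t}{1+dt}\,y\Big),\qquad t\ge0. \tag{2.3}$$

Let $Y=(Y_1,\dots,Y_N)$ have the density

$$g_\alpha(y_1)\prod_{v=2}^N k_{a_v}(y_{p(v)},y_v). \tag{2.4}$$

**Lemma 1.** For every $\alpha>0$ and every choice of the root, $Y$ has the $\Gamma_N(\alpha,C)$-distribution.

**Proof.** In $E\exp(-\sum t_vY_v)$ integrate out $Y_N,\dots,Y_1$ in this order, using (2.3), with $a=0$ at the root. Each step produces a factor $(1+dt)^{-\alpha}$ and adds $a^2t/(1+dt)$ to the coefficient of the parent. The new coefficient does not involve $\alpha$. Hence the Lt is $\Delta^{-\alpha}$, where $\Delta=\Delta(t_1,\dots,t_N)>0$ does not depend on $\alpha$.

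By a one-dimensional normal integral, the conditional Lt of $\frac12Z_v^2$, given $Z_1,\dots,Z_{v-1}$, is the right side of (2.3) with $\alpha=\frac12$, $a=a_v$ and $y=\frac12Z_{p(v)}^2$. So the same steps give the Lt $\Delta^{-1/2}$ for $(\frac12Z_v^2)$. This Lt equals $|I_N+CT|^{-1/2}$, whence $\Delta=|I_N+CT|$. □

Setting some $t_v$ equal to zero shows that the subvector of $Y$ belonging to a principal submatrix $R$ of $C$ has the $\Gamma_n(\alpha,R)$-distribution.

## 3. The inequality for MTP₂ distribution functions

**Theorem 1.** Let $F$ be the cdf of any random vector with values in $D$. If $F$ is MTP₂, then (1.2) holds for all $x\le b$ in $D$ with $F(x)>0$.

**Proof.** Apply (1.3) to the points $(b_I,x_J)$ and $(x_I,w)$, where $w\ge x_J$, and let all components of $w$ tend to infinity. This gives

$$F(x)\,F_I(b_I)\ge F(b_I,x_J)\,F_I(x_I).$$

In the same way the points $b$ and $(w,x_J)$, where $w\ge b_I$, give

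$$F(b_I,x_J)\,F_J(b_J)\ge F(b)\,F_J(x_J).$$

All factors are at least $F(x)>0$. Multiplying the two inequalities and cancelling $F(b_I,x_J)$ yields (1.2). □

**Remark.** With an everywhere positive density the condition $F(x)>0$ is automatic. Thus theorem 1 of [11] is included in full.

Two standard facts will be used to verify the hypothesis. A non-negative function $K$ of two real variables is TP₂ if

$$K[x,x';y,y']:=K(x,y)K(x',y')-K(x,y')K(x',y)\ge0\qquad\text{for }x<x',\ y<y'.$$

Examples are the indicator $1\{y\le x\}$, and $y^m$ for $y>0$, $m\in\mathbb N_0$. The property is preserved if the two variables are exchanged, or if $K$ is multiplied by a non-negative function of one of them.

**Lemma 2** ([4]). Let $K$ and $L$ be measurable and TP₂, and let $\mu$ be a σ-finite measure. If $M(x,z)=\int K(x,y)L(y,z)\,\mu(dy)$ is finite, then $M$ is TP₂.

**Proof.** Write both products in $M[x,x';z,z']$ as double integrals and combine the contributions of $(y,y')$ and $(y',y)$. The result is

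$$M[x,x';z,z']=\iint_{y<y'}K[x,x';y,y']\;L[y,y';z,z']\,\mu(dy)\mu(dy')\ge0.\qquad\square$$

**Lemma 3** ([5]). A positive function $F$ on $D$ is MTP₂ if it is TP₂ in each pair of variables, the other variables being fixed.

**Proof.** By assumption, the factor by which $F$ changes when one coordinate is raised is non-decreasing in each of the other coordinates. Pass from $x\wedge y$ to $x$ by raising the coordinates with $x_i>y_i$ one at a time. The same steps lead from $y$ to $x\vee y$, with the other coordinates at least as large. Therefore $F(x)/F(x\wedge y)\le F(x\vee y)/F(y)$. □

## 4. Application to some infinitely divisible gamma distributions

**Theorem 2.** Let $\alpha>0$ and let $R$ be a latent tree matrix. Then the $\Gamma_n(\alpha,R)$-cdf is MTP₂ on $(0,\infty)^n$ and satisfies (1.2). This includes the cases (a), (b) and (c).

**Proof.** Apart from positive factors depending on $y$ alone or on $z$ alone, $k_a(y,z)$ has the form $\sum_m\gamma_m y^mz^m$ with $\gamma_m\ge0$. It is therefore TP₂ by lemma 2.

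Inequality (1.3) passes to marginal cdfs by taking limits, so it suffices to consider the cdf $F$ of the whole vector $Y$. This cdf is positive. By lemma 3 we need only show that it is TP₂ in $(x_i,x_j)$, $i\ne j$, with all other bounds $x_v$ fixed.

By lemma 1 we may take $i$ as the root. Let $i=v_0,v_1,\dots,v_r=j$ be the path to $j$. Every other vertex lies in a branch attached to exactly one $v_l$. Integrating (2.4) over these branches, up to the fixed bounds, gives

$$F=\int_{(0,\infty)^{r+1}}1\{s_0\le x_i\}\,\Big(\prod_{l=1}^r k_{a_{v_l}}(s_{l-1},s_l)\Big)\,1\{s_r\le x_j\}\;g_\alpha(s_0)\prod_{l=0}^r w_l(s_l)\,ds_l. \tag{4.1}$$

Here $w_l(s)\in[0,1]$ is the conditional probability, given $Y_{v_l}=s$, that the fixed bounds hold in the branches at $v_l$ and, if $0<l<r$, at $v_l$ itself. It does not depend on $x_i$ or $x_j$.

Thus (4.1) is a chain of TP₂ kernels leading from $x_i$ to $x_j$. Integrate over $s_r,\dots,s_0$ in this order. All the integrals are at most 1, and lemma 2 applies at each step. Hence $F$ is MTP₂, and theorem 1 gives (1.2).

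It remains to exhibit the trees.

(a) Join each $i$ to one additional vertex by an edge of weight $a_i$.

(b) Use the given tree, numbered as in section 2, and let $Z\sim N_n(0,R)$. The vertex $n$ is a leaf. So the normal density shows that $Z_n$, given the other components, has a mean of the form $a_nZ_{p(n)}$ and a constant positive variance. This variance is $1-a_n^2$, because $R$ has a unit diagonal. Integrating out $Z_n$ changes the remaining part of $R^{-1}$ only in the diagonal element at $p(n)$. By induction $Z$ has the form (2.1), and $R=C$.

(c) If $|\vartheta|<1$, take the star from (a) for each block and join the two centers by an edge of weight $\vartheta$. If $|\vartheta|=1$, this is case (a) with $a_j$ replaced by $\vartheta a_j$ in the second block. □

No formula for the cdf in case (c) was needed. The two formulas in theorem 3 of [11] are useful for computation, however, and they too can be read off from the tree. Denote the blocks by $J_1,J_2$, fix positive bounds $x_j$, and put

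$$G_l(y)=\prod_{j\in J_l}\int_0^{x_j}k_{a_j}(y,z)\,dz,\qquad l=1,2.$$

These are products of non-central gamma cdfs. Recall that the Laguerre polynomials $L_m=L_m^{(\alpha-1)}$ form a complete orthogonal system for $\langle f,h\rangle=\int_0^\infty fh\,g_\alpha\,dy$, with $\langle L_m,L_m\rangle=\binom{\alpha+m-1}{m}$ and

$$\varphi_s(y):=\sum_{m=0}^\infty s^mL_m(y)=(1-s)^{-\alpha}e^{-sy/(1-s)},\qquad 0\le s<1. \tag{4.2}$$

**Theorem 3** ([11]). In case (c), for every $\alpha>0$, the $\Gamma_n(\alpha,R)$-cdf equals

$$\sum_{m=0}^\infty\binom{\alpha+m-1}{m}^{-1}\vartheta^{2m}\langle G_1,L_m\rangle\langle G_2,L_m\rangle. \tag{4.3}$$

If $d=1-\vartheta^2>0$, it also equals

$$d^{\,\alpha}\int_0^\infty\!\!\int_0^\infty G_1(d\cdot y_1)\,G_2(d\cdot y_2)\;{}_0F_1(\alpha;\vartheta^2y_1y_2)\,g_\alpha(y_1)g_\alpha(y_2)\,dy_1\,dy_2. \tag{4.4}$$

**Proof.** Let $U,V$ be the values of $Y$ at the two centers, with $V=U$ if $|\vartheta|=1$, and take the first center as the root. Both variables have the density $g_\alpha$. By (2.4) the cdf is $E[G_1(U)G_2(V)]$.

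If $d>0$, then by (2.2) the pair $(U,V)$ has the density

$$g_\alpha(u)k_\vartheta(u,v)=d^{\,\alpha-2}g_\alpha(u/d)\,g_\alpha(v/d)\;{}_0F_1(\alpha;\vartheta^2uv/d^2),$$

and rescaling gives (4.4).

Formula (2.3) with $t=s/(1-s)$ states that $E[\varphi_s(V)\mid U]=\varphi_{\vartheta^2s}(U)$. For $|\vartheta|=1$ this is trivial. The series (4.2) converges in $L^2(g_\alpha)$ and conditional expectation is continuous in $L^2$, so we may compare coefficients:

$$E[L_m(V)\mid U]=\vartheta^{2m}L_m(U).$$

Inserting the orthogonal expansion of the bounded function $G_2$ into $E[G_1(U)G_2(V)]$ now gives (4.3). □
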